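# Scale-Free Passive-Aggressive Algorithms for Non-Negative Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-negative matrix factorization (NMF) is widely used to fill in missing entries, and experiments suggest that non-negativity acts as a regularizer. However, the standard guarantees for efficient completion make no use of it, relying instead on random sampling or bounded entries. In this paper, we show that non-negativity of the factors suffices on its own. We give a deterministic polynomial-time algorithm which, for any $n\times d$ matrix of non-negative rank $m$ revealed in any order, predicts all but $O(m^2(n+d)/\gamma^2)$ entries to *relative* error $\gamma$, however many orders of magnitude the entries span. We prove regret bounds against both factors jointly, in which no norm appears, and we treat batch and noisy data. We also show that the underlying regularization effect fails for signed factors. Under the Kesten–Stigum conjecture, no polynomial-time algorithm has a better dependence on the sparsity of the factors.

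## 1 Introduction

Many matrices that must be completed from a few entries record non-negative quantities, such as ratings, counts or energies. It is natural to model them as a product $PQ$ of two non-negative factors [Lee and Seung, 1999]. Blondel et al. [2014] proposed NN-PA, a passive-aggressive method that learns such factors one entry at a time. Their regret bound applies when one factor is frozen, and it grows with the norms of the factors. They left guarantees for the batch setting to future work. They also observed in experiments that non-negativity seems to regularize the problem.

The theory of online matrix completion does not explain this observation. Its efficient algorithms ignore signs and compete with matrices of bounded max-norm or trace norm [Hazan et al., 2012, Christiano, 2014, Herbster et al., 2016]. For a low-rank matrix, their error is additive and proportional to the largest entry, even if that entry is never observed. Rescaling rows and columns does not help. The matrix $r_{u,i}=2^{u-i}+2^{i-u}$ has non-negative rank two, yet $r_{1,n}r_{n,1}/(r_{1,1}r_{n,n})\ge4^{n-2}$ under every rescaling.

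In this paper, we present scale-free passive-aggressive (SF-PA), an online algorithm whose guarantees require only that the competing factors be non-negative.

On round $t=1,\dots,T$, the learner receives a position $(u_t,i_t)$ of an $n\times d$ matrix, predicts $\hat r_t\ge0$ and then sees $r_t\ge0$. We write $N=n+d$ and measure the relative error
$$\mathrm{err}(y,r)=|y-r|/r,$$
with $\mathrm{err}(0,0)=0$ and $\mathrm{err}(y,0)=\infty$ for $y>0$. A *factorization* is a pair $P\in\mathbf R_+^{n\times m}$, $Q\in\mathbf R_+^{m\times d}$, with rows $\boldsymbol p_u$ and columns $\boldsymbol q_i$ respectively. It has *width* $s$ if each $\boldsymbol p_u$ and $\boldsymbol q_i$ has at most $s$ non-zero coordinates. We may always take $s=m$, but $m$ itself will not enter our bounds. We write $x_t=\boldsymbol p_{u_t}\cdot\boldsymbol q_{i_t}$.

In its simplest form, our main result says that if $r_t=x_t$ for some factorization of width $s$, then for $\gamma\le1/2$ SF-PA achieves
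$$\#\{t:\mathrm{err}(\hat r_t,r_t)\ge\gamma\}\le1600\,s^2N/\gamma^2. \tag{1}$$
The positions may be adversarial. The bound involves no incoherence, norm, margin or range, not even through a logarithm.

Non-zero values are assumed to lie in $[2^{-B},2^B]$ for a known integer $B\ge1$, as is the case for $B$-bit rationals. The value of $B$ affects only the running time, which for Eq. (1) is $O(sB(N^2+B)/\gamma)$ arithmetic operations per round. This is polynomial, though far above the $O(m)$ cost of NN-PA.

SF-PA predicts entries without producing factors, since finding factors is NP-hard already for $m=3$. To see this, observe ones on the diagonal and zeros at the edges of a graph. A factorization fits these entries with relative error below one only if choosing for each vertex $u$ an index $k$ with $p_{u,k}q_{k,u}>0$ gives an $m$-coloring. Conversely, every $m$-coloring gives an exact fit.

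## 2 Removing the scale

In this section, we encode an arbitrary factorization by matrices with bounded entries. Let $\iota=\sqrt{-1}$. For real $\omega$, set $y^{\iota\omega}=\exp(\iota\omega\ln y)$ if $y>0$, and $0^{\iota\omega}=0$. Imaginary powers preserve products and map every positive number to the unit circle. If $\omega$ is a standard Cauchy variable, its characteristic function gives
$$\mathbf E\,y^{\iota\omega}=\phi(y),\qquad\text{where }\phi(y)=\min(y,1/y),\quad\phi(0)=0. \tag{2}$$
For a factorization of width $s$ and a scale $\theta>0$, we define
$$F_{u,i}(\theta)=\sum_{k=1}^m\phi(p_{u,k}q_{k,i}/\theta).$$
The following lemma is where non-negativity matters: no term of a non-negative sum can exceed the total.

**Lemma 1** *Let $x=\boldsymbol p_u\cdot\boldsymbol q_i$ and $F=F_{u,i}$. Then*
$$\phi(x/\theta)\le F(\theta)\le\min(x/\theta,\,s).$$
*In particular, $\theta F(\theta)=x$ if $x\le\theta$. Moreover, $\theta F(\theta)\ge r-|x-r|$ for all $r\in[0,\theta]$.*

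*Proof.* The upper bound holds because $\phi(y)\le\min(y,1)$ and at most $s$ terms are non-zero. If every product $p_{u,k}q_{k,i}$ is at most $\theta$, then $F(\theta)=x/\theta$. Otherwise some product lies in $(\theta,x]$ and contributes at least $\theta/x$. This gives the lower bound. The last claim is clear if $x\le\theta$. If $x>\theta$, then $\theta F(\theta)\ge r^2/x\ge2r-x$. □

We call a Hermitian $N\times N$ matrix $U$ *admissible* if $U\succeq I/2$ and its diagonal entries are at most one. Column $i$ of the data corresponds to the index $n+i$.

**Lemma 2** *There are admissible matrices $U(\omega)$ with $|U_{u,n+i}(\omega)|\le1/2$ such that, for all $u,i,\theta$,*
$$F_{u,i}(\theta)=2s\,\mathbf E\,\mathrm{Re}\big[\theta^{-\iota\omega}U_{u,n+i}(\omega)\big].$$

*Proof.* Let $\boldsymbol z_k\in\mathbf C^N$ have coordinate $p_{u,k}^{\iota\omega}$ at $u$ and the conjugate of $q_{k,i}^{\iota\omega}$ at $n+i$. Put
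$$U(\omega)=\frac12I+\frac1{2s}\sum_k\boldsymbol z_k\boldsymbol z_k^*.$$
Each entry of the sum has at most $s$ non-zero terms, all of modulus one, which gives the bounds. Since $2sU_{u,n+i}(\omega)=\sum_k(p_{u,k}q_{k,i})^{\iota\omega}$, the identity follows from Eq. (2). □

The matrices $U(\omega)$ do not depend on $\theta$. An error made at one scale therefore brings progress at all scales.

## 3 Predictions and updates

We learn admissible matrices with the LogDet divergence
$$D(U,X)=\mathrm{tr}(UX^{-1})-\ln\det(UX^{-1})-N\ \ge0.$$
We use two operations on a positive definite matrix $X$:
$$\begin{aligned}
\text{trim at }v:&\quad X^{-1}\leftarrow X^{-1}+\max(1-1/X_{v,v},0)\,\boldsymbol e_v\boldsymbol e_v^{\mathrm T},\\
\text{push at }(u,v)\text{ by }g\in\mathbf C:&\quad X^{-1}\leftarrow X^{-1}-G,\qquad G=g\,\boldsymbol e_u\boldsymbol e_v^{\mathrm T}+\bar g\,\boldsymbol e_v\boldsymbol e_u^{\mathrm T}.
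\end{aligned}$$
A trim is the projection onto the constraint $X_{v,v}\le1$. A push minimizes $D(Y,X)-\mathrm{tr}(GY)$ over $Y$. Both have rank at most two, so $X$ can be updated in $O(N^2)$ operations. Let $v_t=n+i_t$.

**Lemma 3** *Start from $X=I$. On round $t$, trim at $u_t$ and $v_t$, call the result $X_t$, and push at $(u_t,v_t)$ by some $g_t$ with $|g_t|\le1/4$. Then all iterates are positive definite, and every admissible $U$ satisfies*
$$\sum_t2\,\mathrm{Re}\big[\bar g_t(U-X_t)_{u_t,v_t}\big]\le N\ln2+4\sum_t|g_t|^2.$$

The proof is in Supplement A.

We only need the scales $\theta=2^j$ with $|j|\le B$, for which $\theta^{-\iota\omega}$ depends on $\omega\ln2$ modulo $2\pi$. Fix a tolerance $\delta>0$ and let $K=\lceil6\pi sB/\delta\rceil$ and $\alpha_l=2\pi l/K$. Let $\alpha_{l(\omega)}$ be the angle nearest to $\omega\ln2$ modulo $2\pi$, and let $\nu_l=\Pr[l(\omega)=l]$. Explicitly, $\nu_l$ is the integral of $3/(2\pi(5-4\cos\alpha))$ over $|\alpha-\alpha_l|\le\pi/K$.

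SF-PA keeps $K$ matrices $X^1,\dots,X^K$, all initially $I$. On round $t$, it trims each of them at $u_t$ and $v_t$ and computes the *scores*
$$f_t(j)=2s\sum_{l=1}^K\nu_l\,\mathrm{Re}\big[e^{-\iota j\alpha_l}X^l_{u_t,v_t}\big],\qquad|j|\le B. \tag{3}$$
These estimate $F_t(2^j)$, where $F_t=F_{u_t,i_t}$. An *update* with real coefficients $\boldsymbol c_t=(c_t(j))_{|j|\le B}$ pushes each $X^l$ at $(u_t,v_t)$ by
$$g_t^l=\frac1s\sum_jc_t(j)\,e^{\iota j\alpha_l}. \tag{4}$$

**Lemma 4** *If $\|\boldsymbol c_t\|_1\le1/4$ for all $t$, then every factorization of width $s$ satisfies*
$$\sum_t\sum_jc_t(j)\big(F_t(2^j)-f_t(j)\big)\le s^2N\ln2+\sum_t\Big(4\|\boldsymbol c_t\|_1^2+\frac\delta6\|\boldsymbol c_t\|_1\Big).$$

*Proof.* For each $\omega$, apply Lemma 3 to $X^{l(\omega)}$ and $U(\omega)$. Multiply by $s^2$ and average over $\omega$. This gives the claim without the $\delta$ term, and with $F_t(2^j)$ replaced by
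$$2s\,\mathbf E\,\mathrm{Re}\big[e^{-\iota j\alpha_{l(\omega)}}U_{u_t,v_t}(\omega)\big].$$
Since $|e^{-\iota j\alpha_{l(\omega)}}-2^{-\iota j\omega}|\le\pi B/K$, Lemma 2 shows that this differs from $F_t(2^j)$ by at most $\pi sB/K\le\delta/6$. □

It remains to turn scores into a prediction. By Lemma 1, $2^jF_t(2^j)$ never exceeds $x_t$, and equals it once $2^j\ge x_t$. We therefore take the largest candidate, ignoring scores too small to be reliable:
$$\hat r_t=\max\{2^jf_t(j):f_t(j)\ge1/4\},\qquad\max\emptyset=0. \tag{5}$$
Algorithm 1 gives the full procedure. As in NN-PA, $\epsilon\ge0$ is a precision parameter and $C\in(0,\infty]$ limits the step size.

> **Algorithm 1** SF-PA, round $t$
>
> **Input:** $(u_t,i_t)$, $s$, $B$, $C$, $\epsilon$, $\delta$
> 1. Trim every $X^l$ at $u_t$ and $v_t$.
> 2. Predict $\hat r_t$ by Eq. (3) and Eq. (5), and receive $r_t$.
> 3. Set $a_t=\min(\mathrm{err}(\hat r_t,r_t),1/2)$ and $\ell_t=\max(a_t-\epsilon,0)$.
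> 4. Set $\tau_t=\min(C,\ell_t/288)$. If $\tau_t=0$, end the round.
> 5. If $\hat r_t<r_t$, set $\sigma_t=1$ and $j_t=\lceil\log_2r_t\rceil$. Otherwise, set $\sigma_t=-1$ and let $j_t$ attain the maximum in Eq. (5).
> 6. Set $w_t=\min(2^{j_t}/r_t,6)$, with $w_t=6$ if $r_t=0$.
> 7. Update by Eq. (4) with $\boldsymbol c_t=\tau_t\sigma_tw_t\,\boldsymbol e_{j_t}$.

Although Eq. (5) is discontinuous in the scores, each of its errors is witnessed by a single linear inequality. Let $a_t^*=\min(\mathrm{err}(x_t,r_t),6s)$.

**Lemma 5** *If $\tau_t>0$, then $\sigma_tw_t\big(F_t(2^{j_t})-f_t(j_t)\big)\ge a_t-a_t^*$.*

*Proof.* We drop $t$ and write $f=f(j)$ and $F=F(2^j)$. It suffices to show that $\sigma(1-wf)\ge a$ and $\sigma(1-wF)\le a^*$.

Suppose that $\hat r<r$, so that $w=2^j/r\in[1,2)$. If $f<1/4$, then $1-wf>1/2$. Otherwise $\hat r\ge2^jf$, and $1-wf\ge1-\hat r/r$. Lemma 1 gives $1-wF\le\min(|x-r|/r,1)\le a^*$.

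Suppose that $\hat r>r$, so that $\hat r=2^jf$ and $f\ge1/4$. If $w=6$, then $wf-1\ge1/2$. Otherwise $wf-1=\hat r/r-1$. Lemma 1 gives $wF-1\le6s$, and also $wF-1\le x/r-1$ if $r>0$. If $r=0$, then either $x>0$ and $a^*=6s$, or $x=0$ and $wF-1<0$. □

## 4 Regret analysis

We compare SF-PA with any factorization, where *both* factors are chosen in hindsight. The competitor's loss is $\ell_t^*=\max(a_t^*+\delta-\epsilon,0)$.

**Theorem 1** *For every sequence and every factorization of width $s$, SF-PA with $C<\infty$ satisfies*
$$\sum_{t=1}^T\ell_t-\sum_{t=1}^T\ell_t^*\le\frac{s^2N}{C}+144\,CT. \tag{6}$$
*With $C=\infty$, it satisfies*
$$\Big(\sum_{t=1}^T\ell_t^2\Big)^{1/2}\le2\Big(\sum_{t=1}^T(\ell_t^*)^2\Big)^{1/2}+20\,s\sqrt N. \tag{7}$$

The proof (Supplement B) combines Lemmas 4 and 5 in the manner of Crammer et al. [2006]. Choosing $\epsilon=0$, $\delta=1/T$ and $C=s\sqrt{N/T}/12$ in Eq. (6) gives
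$$\sum_t\min\big(\mathrm{err}(\hat r_t,r_t),\tfrac12\big)\le\sum_t\min\big(\mathrm{err}(x_t,r_t),6s\big)+24\,s\sqrt{NT}+1.$$
Note that the two caps differ, so a gross outlier may cost up to $6s$. The same proof bounds the number of mistakes. Taking $\eta=L=0$ below gives Eq. (1).

**Corollary 1** *Let $\eta\ge0$, $\gamma>0$ and $\eta+\gamma\le1/2$. Suppose that some factorization of width $s$ has $\mathrm{err}(x_t,r_t)\le\eta$ on all but $L$ rounds. With $\epsilon=\eta+\gamma/2$, $\delta=\gamma/2$ and $C=\gamma/576$,*
$$\#\{t:\mathrm{err}(\hat r_t,r_t)\ge\eta+\gamma\}\le\frac{1600\,s^2N}{\gamma^2}+\frac{24\,sL}{\gamma}.$$

In the batch setting, we are given a list $\Omega$ of triples $(u,i,r)$. We make repeated passes over $\Omega$ and undo every round whose error is below $\eta+\gamma$.

**Corollary 2** *Suppose that some factorization of width $s$ fits all of $\Omega$ to relative error $\eta$. With the parameters of Corollary 1, after at most $M=\lfloor1600s^2N/\gamma^2\rfloor$ updates every entry of $\Omega$ is predicted with error below $\eta+\gamma$.*

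*Suppose further that $\Omega$ consists of $|\Omega|>M$ independent draws from an arbitrary distribution on triples that the factorization fits to error $\eta$. Then, with probability at least $1-\beta$, a fresh draw has error at least $\eta+\gamma$ with probability at most*
$$\frac{(M+1)\ln|\Omega|+\ln(1/\beta)}{|\Omega|-M}.$$

*Proof.* The retained rounds form a run of SF-PA, so Corollary 1 bounds their number. The rest is the compression argument of Littlestone and Warmuth [1986]. The final predictor is determined by a sequence of at most $M$ indices of $\Omega$, and there are at most $|\Omega|^{M+1}$ such sequences. For a fixed sequence, a predictor that fails with probability above $\rho$ succeeds on all other draws with probability at most $e^{-\rho(|\Omega|-M)}$. A union bound concludes. □

When the noise is random, it can be averaged out, even if it is as large as the signal. The next theorem measures the error against the unobserved mean $x_t$.

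**Theorem 2** *Fix a factorization of width $s$ and $V\ge1$. Suppose that, given the past and $(u_t,i_t)$, the value $r_t$ has mean $x_t$ and second moment at most $Vx_t^2$. Let $0<\kappa\le2^{-15}/(sV^3)$, and take $B$ large enough that always $r_t\le\kappa2^{B-1}$. Then the variant of SF-PA in Supplement C satisfies*
$$\mathbf E\,\frac1T\sum_t\min\big(\mathrm{err}(\hat r_t,x_t),\tfrac12\big)^2\le162\,V\kappa+\frac{8s^2N}{\kappa^5T}.$$

Thus $N\cdot\mathrm{poly}(s,V,1/\gamma)$ observations bring the left-hand side below $\gamma^2$. We have not optimized this polynomial.

## 5 The role of non-negativity

### 5.1 Non-negativity as regularization

The max-norm $\|Z\|_{\max}$ is the least value of $\max_u\|\boldsymbol a_u\|\cdot\max_i\|\boldsymbol b_i\|$ over all representations $Z_{u,i}=\langle\boldsymbol a_u,\boldsymbol b_i\rangle$. It is a standard regularizer for matrix completion. On bounded data, non-negativity imposes it automatically.

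**Theorem 3** *For every factorization of width $s$, there is a matrix $Z$ with $\|Z\|_{\max}\le s$ such that*
$$|Z_{u,i}-r|\le|\boldsymbol p_u\cdot\boldsymbol q_i-r|\qquad\text{for all }u,i\text{ and all }r\in[0,1].$$
*For $T\ge N$ values in $[0,1]$, an algorithm using $O(N^2)$ operations per round achieves, against every factorization of width $s$,*
$$\sum_t|\hat r_t-r_t|-\sum_t|x_t-r_t|\le4s\sqrt{NT}. \tag{8}$$

*Proof.* Take $Z_{u,i}=F_{u,i}(1)$. The inequality follows from Lemma 1. We have $Z_{u,i}=\mathbf E\,\mathrm{Re}\sum_kp_{u,k}^{\iota\omega}q_{k,i}^{\iota\omega}$, which is a real inner product of two vectors of norm at most $\sqrt s$.

For Eq. (8), run the procedure of Lemma 3 on a single real matrix. Predict $\hat r_t=2s(X_t)_{u_t,v_t}$ and push by $\tau\,\mathrm{sign}(r_t-\hat r_t)$, where $\tau=\sqrt{N/T}/4$. The matrix $\mathbf E\,\mathrm{Re}\,U(\omega)$ is admissible and has $Z/(2s)$ as its off-diagonal block. The regret is therefore at most
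$$\sum_t\mathrm{sign}(r_t-\hat r_t)(Z_{u_t,i_t}-\hat r_t)\le s\Big(\frac{N\ln2}{\tau}+4\tau T\Big)\le4s\sqrt{NT}.$$
Clipping the reported predictions to $[0,1]$ can only reduce it. □

Eq. (8) uses the same absolute loss as the experiments of Blondel et al. [2014]. Unlike their Corollary 1, it freezes neither factor and contains no norm.

### 5.2 Comparison with signed factors

The bound $\|Z\|_{\max}\le s$ has the right order. It also depends on the non-negativity of the *factors*: non-negative entries are not enough. The proof of the following is in Supplement D.

**Proposition 1** *(a) For every $s$, there is a factorization with $m=s$ such that every $Z$ agreeing with $PQ$ on its entries in $[0,1]$ has $\|Z\|_{\max}\ge2s/9$.*

*(b) For infinitely many $d$, there is a $3d\times d$ matrix $R$ with non-negative entries and rank at most six such that every $Z$ within $1/8$ of $R$ on its entries in $[0,1]$ has $\|Z\|_{\max}\ge d^{1/6}/70$.*

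### 5.3 Optimality

For $s\le\min(n,d)$, every learner makes $\Omega(sN)$ mistakes, since any matrix supported on $s$ rows or $s$ columns has width $s$. The second factor of $s$ in Corollary 1 is explained by a standard conjecture.

A block model has a fixed finite set of types, a degree $\Delta$, and a symmetric non-negative matrix $A$, indexed by types, whose rows average to one. Each of $n$ vertices receives an independent uniform type. Vertices of types $c,c'$ are joined independently with probability $\Delta A_{c,c'}/n$. Let $\lambda_2$ be the second largest absolute eigenvalue of the stochastic matrix proportional to $A$.

**Kesten–Stigum conjecture** [Decelle et al., 2011, Banks et al., 2021]. *If $\Delta\lambda_2^2<1$, no randomized polynomial-time test distinguishes this model from $G(n,\Delta/n)$ with error probability $o(1)$.*

**Theorem 4** *Assume the conjecture, and fix $s\ge2$ and $\Lambda\ge1$. No randomized polynomial-time learner achieves either of the following, in expectation, on all sequences with values in $\{0,1\}$:*

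*(a) at most $s^2N/40+\Lambda L$ rounds with relative error at least $1/2$, whenever a factorization of width $s$ is exact on all but $L$ rounds;*

*(b) regret at most $s\sqrt{NT}/5$ in the sense of Eq. (8), whenever $T\ge\Lambda N$.*

The proof is in Supplement E. Conditionally, then, the term $s^2N$ is optimal up to a constant, and Eq. (8) is optimal up to a factor of 20. The hard instances have sparse factors with $m>s$. For dense factors, we do not determine the best exponent of $m$.

## 6 Related work

### 6.1 Non-negative factorization and completion

Provable NMF algorithms such as those of Arora et al. [2012] take a fully observed matrix as input. Kubjas and Metsälampi [2026] study when completions of low non-negative rank exist. Scale-invariant losses have long been used in NMF for data with a wide range [Févotte et al., 2009].

Exact recovery results assume incoherence and random sampling [Candès and Recht, 2009, Jin et al., 2016, Hariri, 2026]. Kelner et al. [2023] remove incoherence and recover 99% of the rows and columns to high precision, still from uniformly random entries. These results are more precise than ours but do not allow arbitrary positions. To our knowledge, for general fixed $m$, no efficient algorithm was known to achieve relative error with a near-linear number of mistakes independent of the range.

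### 6.2 Online matrix prediction

Hazan et al. [2012] gave efficient algorithms with near-optimal regret for norm-bounded classes, and Herbster et al. [2016] proved mistake bounds in terms of a margin. Christiano [2014] removed a logarithmic factor with a LogDet regularizer; see also Moridomi et al. [2017]. Lemma 3 is a complex-valued form of this type of bound, using closed-form projections as in Davis et al. [2007]. If *all* entries of a rank-$m$ competitor lie in $[0,1]$, its max-norm is at most $\sqrt m$ [Linial et al., 2007], and these methods have a better dependence on $m$ than Eq. (8). Our contribution is the reduction from unbounded non-negative factors and relative error to the bounded setting.

### 6.3 Relation to Fourier features and lower bounds

Eq. (2) is the Fourier representation of the Laplace kernel, familiar from random features [Rahimi and Recht, 2007]. Keeping one semidefinite matrix per frequency is standard in synchronization [Bandeira et al., 2014]. Proposition 1(a) reflects the known hardness of unique disjointness at small advantage [Braverman and Moitra, 2013]. Part (b) adapts the examples that separate sign-rank from discrepancy [Hatami et al., 2020, Ahmed et al., 2024]. Theorem 4 follows the method of turning a learner into a distinguisher [Daniely et al., 2013, Awasthi et al., 2015].

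## 7 Conclusion

We showed that a matrix of fixed non-negative rank can be completed to any fixed relative accuracy in polynomial time, in any order, with $O(n+d)$ mistakes. We also gave a precise sense in which non-negativity regularizes and low rank alone does not. Open questions include reducing the cost per round, finding the right dependence on $m$ for dense factors, and deciding whether signed factors can be handled by a method that does not rely on the max-norm.

# Supplementary material

## A Proof of Lemma 3

Initially $D(U,I)\le N\ln2$, because $\mathrm{tr}\,U\le N$ and $U\succeq I/2$.

Consider a trim with $X_{v,v}>1$, and let $c=1-1/X_{v,v}$. It multiplies $\det X^{-1}$ by $1+cX_{v,v}=X_{v,v}$ and makes the $v$-th diagonal entry of $X$ equal to one. It decreases $X$ in the semidefinite order, so no other diagonal entry grows. The divergence changes by
$$cU_{v,v}-\ln X_{v,v}\le1-1/X_{v,v}-\ln X_{v,v}\le0.$$

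Now consider a push, at which point $X_{u,u},X_{v,v}\le1$. The Hermitian matrix $S=X^{1/2}GX^{1/2}$ satisfies
$$\mathrm{tr}\,S=2\,\mathrm{Re}[\bar gX_{u,v}],\qquad\mathrm{tr}\,S^2=2\,\mathrm{Re}[\bar g^2X_{u,v}^2]+2|g|^2X_{u,u}X_{v,v}\le4|g|^2.$$
Its eigenvalues therefore lie in $[-1/2,1/2]$, and $X^{-1}-G\succ0$. On this interval, $-\ln(1-\lambda)\le\lambda+\lambda^2$. Hence the divergence changes by
$$-\mathrm{tr}(UG)-\ln\det(I-S)\le2\,\mathrm{Re}[\bar g(X-U)_{u,v}]+4|g|^2.$$
Summing over the rounds and using $D\ge0$ proves the lemma. □

## B Proofs of Theorem 1 and Corollary 1

We have $\|\boldsymbol c_t\|_1\le6\tau_t\le1/4$. If $\tau_t>0$, then $a_t-a_t^*-\delta\ge\ell_t-\ell_t^*$. Lemmas 4 and 5 thus give
$$\sum_t\big(\tau_t\ell_t-144\tau_t^2\big)\le s^2N\ln2+\sum_t\tau_t\ell_t^*. \tag{9}$$

The step $\tau_t$ maximizes $\tau\ell_t-144\tau^2$ over $[0,C]$. For finite $C$, each term on the left is therefore at least $C\ell_t-144C^2$. Using $\tau_t\ell_t^*\le C\ell_t^*$ and dividing by $C$ gives Eq. (6).

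For $C=\infty$, we substitute $\tau_t=\ell_t/288$ and use $576\ln2<400$ to obtain
$$\sum_t\ell_t^2\le400s^2N+2\sum_t\ell_t\ell_t^*.$$
Applying Cauchy–Schwarz and solving the quadratic inequality gives Eq. (7).

In Corollary 1, $\ell_t^*$ vanishes outside $L$ rounds and never exceeds $6s$. Every term on the left of Eq. (9) is non-negative. A mistake has $\ell_t\ge\gamma/2$ and $\tau_t=C$, so it contributes at least $C\gamma/4$. The number of mistakes is thus at most $4(s^2N\ln2+6sCL)/(C\gamma)$, which gives the claim. □

## C Proof of Theorem 2

We trim and score as before, with $\delta=\kappa^3$. We update with $\boldsymbol c_t=\kappa^3\boldsymbol b_t$, where $\|\boldsymbol b_t\|_1\le1$ is chosen as follows. We drop $t$, and let $j$ be the largest index with $f(j)\ge\kappa$.

- If there is no such index, predict $0$. Set $\boldsymbol b=\boldsymbol e_{\lceil\log_2r\rceil}$ if $r>0$, and $\boldsymbol b=0$ otherwise.
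- If $j=B$, predict $0$ and set $\boldsymbol b=-\boldsymbol e_B$.
- Otherwise, choose $\lambda\in[0,1]$ with $\lambda f(j)+(1-\lambda)f(j+1)=\kappa$. Put $h=2^j$ and $1/\theta=\lambda/h+(1-\lambda)/(2h)$, so that $h\le\theta\le2h$. Predict $\kappa\theta$ and set
$$\boldsymbol b=\begin{cases}(r/\theta-\kappa)\big(\lambda\boldsymbol e_j+(1-\lambda)\boldsymbol e_{j+1}\big)&\text{if }r\le h,\\ \boldsymbol e_{\lceil\log_2r\rceil}&\text{if }r>h.\end{cases}$$

Let $\Gamma=\sum_{j'}b(j')(F(2^{j'})-f(j'))$ and $a=\min(\mathrm{err}(\hat r,x),1/2)$. We claim that, in conditional expectation over $r$,
$$\mathbf E\,\Gamma\ge\kappa^2a^2/8-16V\kappa^3. \tag{10}$$
Lemma 4 gives $\sum_t\Gamma_t\le s^2N/\kappa^3+(25/6)\kappa^3T$, so Eq. (10) implies the theorem.

If $j=B$, then $F(2^B)\le x/2^B\le\kappa/2$ and $\Gamma\ge\kappa/2$. If there is no index and $x=0$, then $\Gamma=a=0$. If there is no index and $x>0$, we put $h=0$ and $y=\infty$. In the remaining situation we put $y=x/\theta$ and $\bar F=\lambda F(h)+(1-\lambda)F(2h)$. Then
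$$\Gamma=(r/\theta-\kappa)(\bar F-\kappa)\ \text{ if }r\le h,\qquad\Gamma\ge F(2^{\lceil\log_2r\rceil})-\kappa\ \text{ if }r>h,$$
except that $\Gamma=0$ if $r=h=0$.

**Case $y\le1/(16V)$.** Here $x\le h$, so $\bar F=y$. The event $r>h$ implies $r/\theta>1/2$. It thus has probability at most $4Vy^2$, and
$$0\le\mathbf E[(r/\theta-\kappa)\mathbf 1_{r>h}]\le2Vy^2.$$
With $z=y-\kappa$, we obtain
$$\mathbf E\,\Gamma\ge z^2-2Vy^2\max(z,0)-4V\kappa y^2.$$
The first subtracted term is at most $z^2/4$ if $y\ge2\kappa$, and at most $8V\kappa^3$ otherwise. The second is at most $8V\kappa(z^2+\kappa^2)\le z^2/4+8V\kappa^3$. Hence $\mathbf E\,\Gamma\ge z^2/2-16V\kappa^3$. Finally $|z|\ge\kappa a/2$, because $|z|\ge ay$ if $y\ge\kappa/2$ and $|z|\ge\kappa/2$ otherwise. This proves Eq. (10).

**Case $y>1/(16V)$.** Let $\mathcal E$ be the event $x/4\le r\le4Vx$. Each tail contributes at most $x/4$ to $\mathbf E\,r$, so Cauchy–Schwarz gives $\Pr[\mathcal E]\ge1/(4V)$.

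On $\mathcal E$, if $r\le h$, then $r/\theta\ge1/(64V)$, and both $x/h$ and $x/(2h)$ lie in $[1/(32V),4]$. Lemma 1 then gives $\bar F\ge1/(32V)$. If instead $r>h$, Lemma 1 gives $F(2^{\lceil\log_2r\rceil})\ge1/(8V)$. Since $0\le F\le s$, we always have
$$\Gamma\ge2^{-11}V^{-2}\mathbf 1_{\mathcal E}-2s\kappa.$$
Therefore $\mathbf E\,\Gamma\ge2^{-13}V^{-3}-2s\kappa\ge\kappa$, which proves Eq. (10). □

## D Proof of Proposition 1

For any matrix $W$ and positive probability vectors $\mu,\mu'$, Cauchy–Schwarz gives
$$\langle W,Z\rangle\le\|Z\|_{\max}\,\big\|\mathrm{diag}(\mu)^{-1/2}\,W\,\mathrm{diag}(\mu')^{-1/2}\big\|, \tag{11}$$
where $\|\cdot\|$ is the operator norm.

**(a)** Let the rows of $P$ and the columns of $Q$ run over $\{0,1\}^s$. With rows and columns indexed by $0,1$, put
$$A=\frac13\begin{pmatrix}1&1\\1&0\end{pmatrix},\qquad E=\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad W=\sum_{k=1}^sA^{\otimes(k-1)}\otimes E\otimes A^{\otimes(s-k)}.$$
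The $k$-th term is supported on pairs that can overlap only in coordinate $k$, and its inner product with $PQ$ is one. Hence $\langle W,Z\rangle=\langle W,PQ\rangle=s$.

Normalize $A$ and $E$ as in Eq. (11) by $\mu_0=(2/3,1/3)$. They then have a common orthonormal eigenbasis, with eigenvalues $(1,-1/2)$ and $(0,9/2)$ respectively. Normalized by $\mu_0^{\otimes s}$, the matrix $W$ therefore has eigenvalues $\frac92j(-\frac12)^{j-1}$ for $0\le j\le s$. Its norm is $9/2$, and Eq. (11) gives the claim.

**(b)** Let $H$ be even. Index rows by $(x,y)\in[H]\times[3H^2]$ and columns by $(a,b)\in[H]\times[H^2]$, so that $d=H^3$. The matrix with entries $h=y-ax-b$ has rank at most three. Hence the matrix $R$ with entries $h^2/H^2$ has rank at most six.

Let $W$ have entries $g(h)$, where $g=-1$ on $(0,H/2]$, $g=1$ on $(H/2,H]$ and $g=0$ elsewhere. Each $h\in[H]$ occurs exactly $H^4$ times. Thus $\langle W,R\rangle\ge H^5/4$, and $W$ has $H^5$ non-zero entries. It follows that $\langle W,Z\rangle\ge H^5/8$. By Eq. (11) with uniform weights,
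$$\|Z\|_{\max}\ge\frac{H^2}{8\sqrt3\,\|W\|}.$$
It remains to show that $\|W\|\le5H^{3/2}$.

Extend $y$ and $b$ to all integers and take the Fourier transform in these variables. This gives
$$\|W\|\le\sup_{0<|\xi|\le1/2}|\hat g(\xi)|\,\|E_\xi\|,\qquad E_\xi=\big(e^{2\pi\iota ax\xi}\big)_{x,a\in[H]}.$$
With $\lambda=H|\xi|$,
$$|\hat g(\xi)|=\frac{2\sin^2(\pi\lambda/2)}{|\sin\pi\xi|}\le\frac H\lambda\min\Big(1,\frac{\pi^2\lambda^2}4\Big).$$

The large sieve [Montgomery and Vaughan, 1973] states that if points $\xi_x$ are $\rho$-separated modulo one, then the matrix $(e^{2\pi\iota a\xi_x})$ with $a\in[H]$ has squared norm at most $H+1/\rho$. Split the values of $x$ into at most $1+2\lambda$ intervals of at most $\lfloor1/|\xi|\rfloor$ integers. Within each, the points $x\xi$ are $|\xi|$-separated. Therefore
$$\|E_\xi\|^2\le(1+2\lambda)(H+H/\lambda)\le2H(1+\lambda)^2/\lambda.$$
The product $|\hat g(\xi)|\,\|E_\xi\|$ is at most $\sqrt2H^{3/2}\min(1,\pi^2\lambda^2/4)(1+\lambda)\lambda^{-3/2}$. This is largest at $\lambda=2/\pi$, where it is below $5H^{3/2}$. □

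## E Proof of Theorem 4

Let $\beta=1$ for (a) and $\beta=1/(2\sqrt\Lambda)$ for (b). Fix an integer $H\ge20\Lambda s/\beta$. The types are the words in $[H]^s$. Let $x(c,c')$ be the number of coordinates in which two words agree. Encoding each coordinate by its indicator vector shows that $x$ has a factorization of width $s$. Put
$$A_{c,c'}=1-\beta+\beta\,\frac Hs\,x(c,c'),\qquad\Delta=\frac{s^2}{2\beta^2}.$$
With probability $1-\beta$, the associated Markov chain resamples the whole word. Otherwise it keeps one random coordinate and resamples the rest. Its eigenvalues are $1$, $\beta/s$ and $0$, so $\Delta\lambda_2^2=1/2$.

Given a graph $G$, draw an independent $G'\sim G(n,\Delta/n)$. Take $d=n$, and present the pairs $u<i$ that belong to exactly one of the two graphs, in lexicographic order. The value is $1$ for pairs in $G$ and $0$ for pairs in $G'$. Under either hypothesis, with probability $1-o(1)$, each graph contributes $(1+o(1))\Delta n/2$ rounds.

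The *cost* of a round is the mistake indicator in (a), and the absolute loss after clipping to $[0,1]$ in (b). Both lie in $[0,1]$.

If $G\sim G(n,\Delta/n)$, the values are independent fair bits given the positions. Each round then has conditional expected cost at least $1/2$.

Suppose instead that $G$ follows the block model. The empirical distribution of $x$ over the edges of $G'$ converges in probability to $\mathrm{Bin}(s,1/H)$. Over the edges of $G$, it converges to the mixture of this law, with weight $1-\beta$, and of $1+\mathrm{Bin}(s-1,1/H)$, with weight $\beta$. The following therefore hold with probability $1-o(1)$.

- In (a), $L\le(s/H+o(1))T$ and $s^2N/40=(1/10+o(1))T$. The learner's expected cost is at most $(3/20+o(1))T$.
- In (b), the competitor loses at most $((1-\beta)/2+s/H+o(1))T$, and $s\sqrt{NT}/5=(2\beta/5+o(1))T$. The learner's expected cost is at most $(1/2-\beta/20+o(1))T$.

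In both cases, the expected cost is at most $(1/2-\zeta)T$ for a constant $\zeta>0$.

Run the learner $n$ times independently on the sequence, and declare a block model if some run costs at most $(1-\zeta)T/2$. Under the block model, each run does so with probability at least $\zeta$, by Markov's inequality. Under $G(n,\Delta/n)$, each does so with probability at most $e^{-\zeta^2T/2}$, by the Azuma–Hoeffding inequality. The test thus has error probability $o(1)$, contradicting the conjecture. □
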